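# SIMULTANEOUS LOW-RANK APPROXIMATION OF ALL LEADING SUBMATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Schur method replaces a matrix $H$ by a matrix of minimal rank within 2-norm distance $\varepsilon$. Barring breakdown, it also finds the number $d(i,k)$ of singular values above $\varepsilon$ of every leading $i\times k$ submatrix. We determine how nearly one approximant can attain all these ranks at once. Let $\|H\|\le\kappa\varepsilon$ with $\kappa\ge4$, and allow each leading submatrix of the approximant to have rank $t\,d(i,k)$, for an integer $t\ge1$. A family of Hankel matrices shows that an error of order $\kappa^{1/t}\varepsilon$ can be unavoidable. Conversely, every matrix has such an approximant with error at most $C\kappa^{C/t}\varepsilon\log^{9/2}(2+td)$, where $d$ is the numerical rank of $H$ and $C$ is an absolute constant. The best exponent of $\kappa$ is therefore of order $1/t$, whatever the size of the matrix.

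**Key words.** matrix approximation, numerical rank, rank profile, Hankel-norm approximation, Schur algorithm.

**AMS subject classifications.** primary 47A58, secondary 15A60, 65F55.

## 1. Introduction

Let $H\in\mathbf C^{m\times n}$ and $\varepsilon>0$. For a position $p=(i,k)$, let $H_p$ be the submatrix formed by the first $i$ rows and $k$ columns, and let $d(p)$ be the number of singular values of $H_p$ that exceed $\varepsilon$. We ask for which factors $a,t$ there is a matrix $\hat H$ such that

$$
\begin{array}{ll}
(a)&\|H-\hat H\|\le a\,\varepsilon,\\
(b)&\operatorname{rank}\hat H_p\le t\,d(p)\quad\text{for every }p.
\end{array}\tag{1}
$$

The question arises from van der Veen's Schur method [1], which achieves $a=t=1$ when $(b)$ is imposed only at $p=(m,n)$. After $k$ columns, that algorithm holds a lower triangular matrix $X$ and a signature matrix $\tilde J$ with

$$X\tilde JX^*=\varepsilon^2I-H_{(m,k)}H_{(m,k)}^*.$$

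By the law of inertia, $d(i,k)$ is the number of negative entries among the first $i$ diagonal entries of $\tilde J$. One pass thus reveals all $mn$ numerical ranks, and one may hope that the freedom in the choice of approximant can be used to realize them together.

We show that this is impossible even with constant factors $a$ and $t$, and we find the trade-off between them. Let $\|H\|\le\kappa\varepsilon$ with $\kappa\ge4$, let $t\ge1$ be an integer, and put $d=d(m,n)$.

1. There are matrices for which every solution of (1) has $a\ge\frac12(\kappa/2)^{1/t}$ (theorem 3.1).
2. Every matrix has a solution with $a\le C\kappa^{C/t}\log^{9/2}(2+td)$ (corollary 3.5).

For $t=1$, no guarantee independent of the dimensions improves on $\hat H=0$ by more than a constant. A sufficiently large constant $t$ already gives error $\sqrt{\varepsilon\|H\|}$, up to the logarithmic factor. Error $O(\varepsilon)$ requires $t$ to be at least of order $\log\kappa$, and this order suffices, again up to the logarithmic factor.

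The upper bound is an existence theorem. Its constants are large, and we make no claim about computational cost.

*Connections.* The closest earlier result is the Hankel-norm approximation theorem of Dewilde and van der Veen [2], the time-varying form of the theorem of Adamjan, Arov and Krein [3]. It gives $a=t=1$ when $(b)$ is imposed along one staircase of positions. In system-theoretic terms, a staircase describes the maps from past inputs to future outputs. Problem (1) asks for a reduced model of these maps for all delays between past and future.

Exact ranks of all leading submatrices are described by the rank profile matrix [4]. Upper bounds on them define matrix Schubert varieties and alternating sign matrix varieties [5, 6]. An algebraic analogue of our obstruction is noted in [4]: over $\mathbf Z/4\mathbf Z$, the spanning ranks of leading submatrices need not come from a rank profile matrix. We know of no published 2-norm approximation theorem for the full two-parameter family in (1).

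Three of our tools are adapted from other subjects. Counting updates by the growth of a determinant is familiar from on-line algorithms [7, 8, 9]. The staircases of section 4.2 are a planar form of shallow cuttings [10]. The selection in section 4.4 is a stopping-time argument of the kind used in corona decompositions [11].

*Structure of the paper.* Section 2 reviews approximation along one staircase. Section 3 proves the lower bound and derives the upper bound from two constructions. The main construction occupies section 4. The other removes the effect of many small singular values and is given in the appendix. Section 5 lists the remaining questions.

*Notation.* The letter $C$ denotes absolute constants, which may differ between occurrences. The singular values of $M$ are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$, and $d_\tau(M)$ counts those larger than $\tau$. The *corner* of $p=(i,k)$ is the set $[p]=\{1,\dots,i\}\times\{1,\dots,k\}$. A *diagram* $D$ is a union of corners. The least number of corners needed, $\sharp D$, is the number of distinct positive row lengths of $D$. The matrix $M|_S$ agrees with $M$ on the set of positions $S$ and is zero elsewhere. Finally, $P_i$ projects onto the first $i$ coordinates and $\Pi_I$ onto the coordinates in $I$.

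## 2. Staircase approximants

The facts in this section are known. The first is the finite-dimensional case of Arveson's distance formula [12].

**LEMMA 2.1.** *Let $U_1\le\dots\le U_s$ and $V_1\ge\dots\ge V_s$ be orthogonal projections, and suppose that $\|U_jMV_j\|\le\tau$ for all $j$. Then there is a matrix $X$ with $\|M-X\|\le\tau$ and $U_jXV_j=0$ for all $j$.*

The next is the form of the theorem in [2] that we need. We include a proof because singular values equal to the threshold must be allowed.

**LEMMA 2.2.** *Let $M$ be $m\times n$, let $\tau>0$, and let $k_1\ge\dots\ge k_m\ge0$ be the row lengths of a diagram. There is a matrix $X$ with $\|M-X\|\le\tau$ and*

$$\operatorname{rank}X_{(i,k_i)}\le d_\tau(M_{(i,k_i)}),\qquad i=1,\dots,m.$$

*Proof.* Consider the Hermitian form $Q_i(y)=\tau^2\|y\|^2-\|y^*M_{(i,k_i)}\|^2$ on $\mathbf C^i$. We construct nested subspaces $K_i\subset\mathbf C^i$ such that $Q_i\ge0$ on $K_i$ and $\dim K_i\ge i-d_\tau(M_{(i,k_i)})$.

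The form $Q_i$ is nonnegative on $K_{i-1}$, because $k_i\le k_{i-1}$. Start from $K_{i-1}+\ker Q_i$. As long as the dimension is too small, the positive eigenspace of $Q_i$ contains a nonzero vector that is $Q_i$-orthogonal to the current subspace. Adjoining this vector raises the dimension and preserves nonnegativity.

Now apply lemma 2.1, with $U_i$ the projection onto $K_i$ and $V_i=P_{k_i}$. □

**LEMMA 2.3.** *For a nonempty diagram $D$,*

$$\|M|_D\|\le(1+\log_2\sharp D)\|M\|,\qquad \operatorname{rank}M|_D\le\sharp D\cdot\max_{p\in D}\operatorname{rank}M_p .$$

*Proof.* The first inequality is the usual bound for triangular truncation [13]. Removing a middle corner leaves two translated diagrams with disjoint rows and columns, each with at most $\sharp D/2$ corners, and induction applies. For the second inequality, split $D$ into $\sharp D$ rectangles. □

Define the *capacity* of a leading submatrix by

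$$c(p)=\log\det(I+\varepsilon^{-2}H_pH_p^*).\tag{2}$$

**LEMMA 2.4.** *Each of the functions $p\mapsto\operatorname{rank}H_p$ and $p\mapsto c(p)$ has the form $\sum_{z\in[p]}\nu(z)$ with $\nu\ge0$.*

*Proof.* We must show that the increment from $(i,k-1)$ to $(i,k)$ is nondecreasing in $i$. For the rank, a column that is independent of its predecessors stays independent when rows are added.

For the capacity, let $h$ be the $k$-th column of $H$ and put $A=\varepsilon^2I+H_{(m,k-1)}H_{(m,k-1)}^*$. The increment equals

$$\log\Big(1+\max_{y\in\mathbf C^i\times\{0\}}(2\operatorname{Re}y^*h-y^*Ay)\Big),$$

which is nondecreasing in $i$. □

## 3. Approximation theory

### 3.1. Lower bound

The obstruction involves only submatrices of numerical rank zero and one.

**THEOREM 3.1.** *Let $t,s\ge1$ be integers, $\kappa>2$ and $\varepsilon>0$. There is a real Hankel matrix $H$ of order $3(ts+1)^2$, with $\|H\|\le\kappa\varepsilon$, such that every $\hat H$ satisfying (1b) has*

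$$\|H-\hat H\|\ge\Big(1-\frac4{\kappa^2}\Big)\Big(\frac\kappa2\Big)^{s/(ts+1)}\varepsilon .$$

*Proof.* Put $L=ts+1$, $n=3L^2$ and $\theta=(2/\kappa)^{1/L}$. Call $\delta=n+1-i-k$ the depth of $(i,k)$, and define

$$h_{ik}=\begin{cases}\varepsilon(1-\theta^2)\theta^{\delta-L},&\delta\ge0,\\0,&\delta<0.\end{cases}$$

Summing over antidiagonals gives $\|H\|\le\varepsilon(1+\theta)\theta^{-L}\le\kappa\varepsilon$. If $p=(i,k)$ has depth $\delta\ge0$, then $H_p$ has rank one and

$$\|H_p\|=\varepsilon\theta^{\delta-L}\sqrt{(1-\theta^{2i})(1-\theta^{2k})}.\tag{3}$$

Hence (1b) gives $\operatorname{rank}\hat H_p\le t$ at depth $0$, and $\hat H_p=0$ at depth $L$ or more.

Represent the rank function of $\hat H$ as in lemma 2.4, and let $\nu_j$ be the total weight at depth $j$. Then $\nu_j=0$ for $j\ge L$. For $\delta\ge0$, let $S_\delta$ be the sum of $\operatorname{rank}\hat H_p$ over the $n-\delta$ positions of depth $\delta$. A position of depth $j\ge\delta$ belongs to exactly $j+1-\delta$ of the corresponding corners, so

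$$S_\delta=\sum_{j=\delta}^{L-1}(j+1-\delta)\nu_j\le\frac{L-\delta}L\,S_0,\qquad 0\le\delta<L .$$

Since $S_0\le tn$, we obtain $S_{L-s}\le stn/L=n-3L$.

There are more than $n-L$ positions of depth $L-s$. Thus $\hat H_p=0$ for more than $2L$ of them, and one of these has $i,k\ge L$. For this position, (3) gives

$$\|H-\hat H\|\ge\|H_p\|\ge\varepsilon\theta^{-s}(1-\theta^{2L}).\qquad\square$$

Taking $s$ large proves the first claim of the introduction. The order of $H$ does not depend on $\kappa$. Consequently, no bound $a\le f(m,n,t)\,\kappa^\alpha$ with $\alpha<1/t$ can hold in (1), for any function $f$.

### 3.2. Upper bound

The function $d(p)$ need not have the form given in lemma 2.4, whereas every exact rank function does. The capacity has this form, and our main construction shows that it can serve as a rank budget.

**THEOREM 3.2.** *For every $H$, $\varepsilon>0$ and $\gamma>1$, there is a matrix $\hat H$ such that*

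$$\operatorname{rank}\hat H_p\le C\,\frac{c(p)}{\log\gamma}\quad\text{for all }p,\qquad \|H-\hat H\|\le C\gamma^2\varepsilon\log^2\Big(2+\frac{c(m,n)}{\log\gamma}\Big).$$

*Proof.* See section 4. □

Many singular values below $\varepsilon$ can together make the capacity large. We therefore want to replace it by

$$\lambda(p)=\sum_j\log\max\{1,\sigma_j(H_p)/\varepsilon\}.$$

A preliminary approximation, which wastes a logarithmic factor in rank, makes this possible.

**PROPOSITION 3.3.** *Let $\gamma\ge2$, $r(p)=\lambda(p)/\log\gamma$ and $\ell=\log_2(2+r(m,n))$. There is a matrix $H'$ such that*

$$\operatorname{rank}H'_p\le C\ell\,r(p)\quad\text{for all }p,\qquad\|H-H'\|\le C\gamma^2\ell^2\varepsilon .$$

*Proof.* See the appendix. □

**THEOREM 3.4.** *For every $H$, $\varepsilon>0$ and $\gamma>1$, there is a matrix $\hat H$ such that*

$$\operatorname{rank}\hat H_p\le C\,\frac{\lambda(p)}{\log\gamma}\quad\text{for all }p,\qquad \|H-\hat H\|\le C\gamma\varepsilon\log^{9/2}\Big(2+\frac{\lambda(m,n)}{\log\gamma}\Big).$$

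*Proof.* Apply proposition 3.3 with $\gamma_0=\max(2,\gamma^{1/4})$, and use its notation $r,\ell,H'$. Let $\eta=C\gamma_0^2\ell^2\varepsilon$ be its error bound, with $C\ge1$. Let $c'$ be the capacity of $H'$ at tolerance $\varepsilon'=2\eta\sqrt\ell$.

We have $\sigma_j(H'_p)\le\sigma_j(H_p)+\eta$. If $\sigma_j(H_p)\le\eta$, the $j$-th singular value contributes at most $1/\ell$ to $c'(p)$, and at most $C\ell r(p)$ such contributions are nonzero. Otherwise it contributes at most

$$\log\big(2\sigma_j(H_p)^2/\eta^2\big)\le2\log\big(\sigma_j(H_p)/\varepsilon\big).$$

Hence $c'(p)\le Cr(p)+2\lambda(p)\le Cr(p)\log\gamma_0$.

Apply theorem 3.2 to $H',\varepsilon',\gamma_0$. The result has ranks at most $Cr(p)$, and its distance from $H$ is at most

$$\eta+C\gamma_0^2\varepsilon'\ell^2\le C\gamma_0^4\ell^{9/2}\varepsilon .$$

Finally, $\gamma_0^4\le16\gamma$ and $r(p)\le4\lambda(p)/\log\gamma$. □

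**COROLLARY 3.5.** *Let $\|H\|\le\kappa\varepsilon$ with $\kappa>1$, and put $d=d(m,n)$. For every $t\ge1$, problem (1) has a solution with*

$$a\le C\kappa^{C/t}\log^{9/2}(2+td).$$

*Proof.* We have $\lambda(p)\le d(p)\log\kappa$. Take $\gamma=\kappa^{C_0/t}$ in theorem 3.4, where $C_0\ge1$ is the constant in its rank bound. □

## 4. Construction of the approximant

We now prove theorem 3.2. The positions are divided into layers on which the capacity is constant up to a fixed factor. Lemma 2.2 gives a suitable approximant on each layer. However, every change of approximant adds rank, and changing at each layer would lose a logarithmic factor. We therefore construct approximants that serve many layers at once, and show that they need to be changed only rarely.

### 4.1. Compression of the columns

The following lemma controls ranks beyond a staircase as well as on it. It is essential that $g$ does not depend on the diagram.

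**LEMMA 4.1.** *Let $M$ be $m\times n$, $\varepsilon>0$ and $\gamma>1$. There are integers $g(1),\dots,g(n)\ge0$ with*

$$\sum_kg(k)\le\frac{\log\det(I+\varepsilon^{-2}MM^*)}{2\log\gamma}$$

*and the following property. For every diagram, with row lengths $k_i$, there is a matrix $X$ such that $\|M-X\|\le2\gamma^2\varepsilon$ and*

$$\operatorname{rank}X_{(i,k)}\le d_{\gamma\varepsilon}(M_{(i,k_i)})+\sum_{k_i<l\le k}g(l),\qquad k\ge k_i.\tag{4}$$

*Proof.* We build a matrix $F$ by appending columns, and write $A=\varepsilon^2I+FF^*$. At stage $k=1,\dots,n$, put $G_k=\varepsilon^2I+M_{(m,k)}M_{(m,k)}^*$. As long as $A^{-1/2}G_kA^{-1/2}$ has an eigenvalue $\alpha>\gamma^2$, with unit eigenvector $u$, append the column $\sqrt{\alpha-1}\,A^{1/2}u$.

Each such step preserves $A\le G_k$ and multiplies $\det A$ by $\alpha$. Let $g(k)$ count the columns appended at stage $k$. The bound on $\sum g(k)$ follows from $\det A\le\det G_n$. The matrix $F^{(k)}$ present after stage $k$ satisfies

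$$F^{(k)}F^{(k)*}\le M_{(m,k)}M_{(m,k)}^*\le\gamma^2\big(\varepsilon^2I+F^{(k)}F^{(k)*}\big).\tag{5}$$

Put $N(k)=g(1)+\dots+g(k)$. Apply lemma 2.2 to $F$, with row lengths $N(k_i)$ and threshold $\gamma\varepsilon$, to obtain $\hat F$. The first inequality in (5) gives

$$\operatorname{rank}\hat F_{(i,N(k_i))}\le d_{\gamma\varepsilon}(M_{(i,k_i)}).$$

Let $U_k$ project onto the orthogonal complement of the first $N(k)$ columns of $\hat F$. The second inequality in (5) gives $\|U_kMP_k\|^2\le\gamma^2(\varepsilon^2+\gamma^2\varepsilon^2)$. Since $U_k$ decreases and $P_k$ increases, lemma 2.1 provides $X$ with $\|M-X\|\le2\gamma^2\varepsilon$ and $U_kXP_k=0$ for all $k$. Thus $\operatorname{rank}X_{(i,k)}\le\operatorname{rank}\hat F_{(i,N(k))}$, which implies (4). □

### 4.2. Tiles

Put $\mu(p)=4c(p)/\log\gamma$, with $\mu=0$ if either coordinate is zero. By lemma 2.4, $\mu(p)$ is the mass of $[p]$ for a nonnegative measure on the positions. A singular value above $\gamma\varepsilon$ contributes more than $8$ to $\mu$, so

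$$d_{\gamma\varepsilon}(H_p)\le\mu(p)/8,\qquad d_{\gamma\varepsilon}(H_p)=0\ \text{ if }\mu(p)\le8.\tag{6}$$

We may assume that adding one row or column changes $\mu$ by at most $1$. To see this, put $W_i=I_i\otimes N^{-1/2}(1,\dots,1)^T$, where the vector has length $N$, and replace $H$ by $W_mHW_n^*$. For large $N$ all rows and columns have small norm, so the assumption holds. The capacity at $(Ni,Nk)$ equals the original $c(i,k)$. An approximant $X$ of the enlarged matrix yields the approximant $W_m^*XW_n$ of $H$, with no larger error and with leading submatrices $W_i^*X_{(Ni,Nk)}W_k$.

Let $L\ge1$ be the least integer with $4^L\ge\mu(m,n)$. For each *level* $j=1,\dots,L$, partition the columns into intervals as follows. Start with $k=0$. While $k<n$:

1. Let $b\le m$ be the largest integer with $\mu(b,k)\le4^j$.
2. Let $k'\le n$ be the largest integer with $\mu(b,k')\le2\cdot4^j$. Then $k'>k$.
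3. Create a *node* $v$ with *period* $J_v=\{k+1,\dots,k'\}$, row $b_v=b$ and *weight* $w(v)=4^j$. Replace $k$ by $k'$.

Level $L$ has one node, with $b_v=m$. We also create one node of level $0$, with $b_v=0$, weight $1$, and all columns as its period.

Write $b_j(k)=b_v$ when $v$ has level $j$ and $k\in J_v$, and set $b_{L+1}(k)=m$. Each $b_j$ is nonincreasing in $k$, and

$$\mu(b_j(k),k)\le2\cdot4^j.\tag{7}$$

Since $2\cdot4^j+1\le4^{j+1}$, we have $b_j(k)<b_{j+1}(k)$ unless both equal $m$.

The *tile* of a node $v$ of level $j$ is

$$R_v=\{(i,k):k\in J_v,\ b_v<i\le b_{j+1}(k)\}.$$

The tiles, some of which are empty, partition the positions. The level of a position is that of its tile, and is nondecreasing along rows and columns. A tile $R_v$ meets $[(x,y)]$ exactly when $b_v<x$ and $\min J_v\le y$.

The construction gives two further properties.

* **(T1)** If $p$ has level $j$, then $\mu(p)\le8\cdot4^j$. If $j\ge1$, then also $\mu(p)>4^j$.
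* **(T2)** The rectangle $\{1,\dots,b_v\}\times J_v$ has mass at most $2w(v)$. If $v$ has positive level and $n\notin J_v$, its mass is at least $w(v)-1\ge w(v)/2$.

**LEMMA 4.2.** *(a) A family of nodes of positive level, with disjoint periods and with tiles meeting $[q]$, has total weight at most $3\mu(q)$.*

*(b) A row meets at most $24$ tiles of each level.*

*Proof.* Let $q=(x,y)$. At most one node of the family has $y$ in its period, and its weight is less than $\mu(q)$ by (T1). The rectangles in (T2) of the other nodes are disjoint subsets of $[q]$. This proves (a).

For (b), level $0$ has only one tile. For level $j\ge1$, apply (a) and (T1), with $q$ the last position of level $j$ in the row. □

### 4.3. Local approximants

Each node has an approximant that is suitable for the lower-level tiles within its period, apart from an exceptional set of small weight.

**LEMMA 4.3.** *For every node $T$ of level $j\ge1$, there are a diagram $D_T$ and a matrix $X^T$, with $\|H-X^T\|\le2\gamma^2\varepsilon$, that have the following properties.*

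*(a) Suppose $v$ has level between $1$ and $j-1$, $J_v\subset J_T$ and $R_v\cap D_T=\emptyset$. Then $\operatorname{rank}X^T_p\le1025\,w(v)$ for all $p\in R_v$.*

*(b) A family of nodes of positive level, with disjoint periods and with tiles meeting $D_T$, has total weight at most $w(T)/4$.*

*Proof.* Take $g$ from lemma 4.1 for $M=H_{(b_T,\max J_T)}$, and extend it by zero to the remaining columns. By (7), $\sum g(k)\le w(T)/4$.

Examine the levels $j-1,\dots,1$ in this order. Call a node $h$ *heavy* if the sum of $g$ over those columns of $J_h$ that lie in no period of a heavy node of higher level exceeds $32w(h)$. The column sets counted for different heavy nodes are disjoint, so

$$\sum_{h\text{ heavy}}w(h)\le w(T)/128.\tag{8}$$

Let $D_T$ be the union of the tile of level $0$ and, for each heavy node $h$ of level $l$, the diagram

$$\bigcup_{k\in J_h}[(b_{l+1}(k),k)]=R_h\cup[(b_h,\max J_h)]\cup[(b_{l+1}(\min J_h),\min J_h)].$$

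By (7), the two corners on the right have masses at most $2w(h)$ and $8w(h)$. A node in the family of (b) is either heavy or has a tile that meets one of these corners. By lemma 4.2(a), the family has weight at most $(1+6+24)\sum_hw(h)$. Now (8) proves (b).

Apply lemma 4.1 with the part of $D_T$ that lies in $M$. Extend the resulting matrix by the entries of $H$ to obtain $X^T$.

Let $p=(x,y)\in R_v$ be as in (a). Then $p$ lies in $M$, and the length $k_x$ of row $x$ of $D_T$ is less than $y$. For $k_x<k\le y$, the position $(x,k)$ lies in a tile $R_u$ of positive level no greater than that of $v$. Since $(x,k)\notin D_T$, column $k$ is in no period of a heavy node of level at least that of $u$. Thus $u$ is not heavy, and $k$ was counted when $u$ was examined. Lemma 4.2(b) gives

$$\sum_{k_x<k\le y}g(k)\le32\cdot24\cdot\tfrac43\,w(v)=1024\,w(v).$$

The first term in (4) is at most $w(v)$, by (6) and (T1). This proves (a). □

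### 4.4. Principal nodes

Declare the node of level $L$ *principal*, and examine the levels $L-1,\dots,1$ in turn. For a node $v$, consider the principal nodes of higher level whose periods meet $J_v$. Let $\pi(v)$ be one of lowest level among them. Call $v$ *ordinary* if

$$J_v\subset J_{\pi(v)}\quad\text{and}\quad R_v\cap D_{\pi(v)}=\emptyset,$$

and principal otherwise.

**LEMMA 4.4.** *For every $q$, the principal nodes whose tiles meet $[q]$ have total weight at most $20\mu(q)$.*

*Proof.* First fix a principal node $T$, and consider the principal nodes $v$ with $\pi(v)=T$. Their periods are disjoint: if two overlapped, the higher one would contradict the choice of $\pi$ for the lower one. All these periods meet $J_T$, so at most two are not contained in $J_T$. Each of these two nodes has weight at most $w(T)/4$. The tiles of the remaining nodes meet $D_T$. Lemma 4.3(b) therefore gives

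$$\sum_{v\text{ principal},\ \pi(v)=T}w(v)\le\tfrac34w(T).\tag{9}$$

Let $\mathcal P$ be the family in the statement, and $W$ its weight. We may assume that $q=(x,y)$ has level $l_*\ge1$, since otherwise $\mathcal P$ is empty. Then $4^{l_*}<\mu(q)$.

Partition $\{1,\dots,y\}$ into intervals $I_l$, $l\le l_*$, according to the level $l$ of $(x,k)$. If the period of a node meets $I_l$, then its tile meets $[q]$ exactly when its level is at most $l$. We divide $\mathcal P$ into three classes.

1. Nodes whose period contains the last column of some $I_l$. Their weight is at most $\sum_{l\le l_*}\frac43\,4^l\le2\mu(q)$.
2. Other nodes $v$ with $\pi(v)\notin\mathcal P$. Here $J_v\subset I_l$ for some $l$, and $\pi(v)$ has level greater than $l$. By the choice of $\pi(v)$, no member of $\mathcal P$ of higher level than $v$ has a period meeting $J_v$. The periods in this class are therefore disjoint, and its weight is at most $3\mu(q)$.
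3. The remaining nodes, for which $\pi(v)\in\mathcal P$. By (9), their weight is at most $\frac34W$.

Hence $W\le5\mu(q)+\frac34W$. □

### 4.5. Proof of theorem 3.2

For $0\le j<L$, apply lemma 2.2 to $H$, with threshold $\gamma\varepsilon$ and diagram $\{(i,k):i\le b_{j+1}(k)\}$. Call the result $B^j$. By (6) and (7), its leading submatrices within this diagram have rank at most $4^j$, and they vanish if $j=0$.

For an ordinary node $v$, put $Y^v=X^{\pi(v)}$. For any other node $v$ of level $j<L$, put $Y^v=B^j$. In all cases,

$$\|H-Y^v\|\le2\gamma^2\varepsilon,\qquad\operatorname{rank}Y^v_p\le1025\,w(v)\quad(p\in R_v).\tag{10}$$

Define $\hat H=\sum_vY^v|_{R_v}$.

*The error.* By (T2), each level has at most $1+\mu(m,n)$ nodes. Every nonempty tile is thus a translated diagram with at most this many corners. By lemma 2.3, each $E_v=(H-Y^v)|_{R_v}$ has norm at most

$$e=2\gamma^2\varepsilon\big(1+\log_2(1+\mu(m,n))\big).$$

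The $E_v$ of one level occupy disjoint columns, and each row is used by at most $24$ of them. Their sum $E$ satisfies $EE^*=\sum E_vE_v^*\le24e^2I$. Summing over the levels gives $\|H-\hat H\|\le\sqrt{24}\,Le$, which is the required bound.

*The ranks.* Let $q=(x,y)$. If $q$ has level $0$, then $\hat H_q=0$. Otherwise, summation by parts down each column gives

$$P_x\hat HP_y=\sum_vP_xY^v\Pi_{\{k\le y:(x,k)\in R_v\}}+\sum_{(v,u)}P_{b_u}(Y^v-Y^u)\Pi_{J_v\cap J_u\cap\{1,\dots,y\}}.\tag{11}$$

The second sum runs over pairs in which $u$ is one level higher than $v$, $b_u<x$, and the indicated column set is nonempty.

By (10), lemma 4.2(b) and (T1), the first sum has rank at most $C\mu(q)$.

For a pair in the second sum and a common column $k$, we have $(b_u,k)\in R_v$ and $(b_u+1,k)\in R_u$. Both tiles meet $[q]$, and by (10) the term has rank at most $Cw(u)$.

If both nodes are ordinary, then $\pi(v)$ and $\pi(u)$ both equal the lowest principal node of level higher than $u$ whose period contains $k$. The term then vanishes. Each remaining pair is of at least one of three types.

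1. *The node $u$ is principal.* The tile $R_v$ meets row $b_u$, so each $u$ occurs at most $24$ times. By lemma 4.4, the sum of $w(u)$ over these pairs is at most $480\mu(q)$.
2. *The node $v$ is principal and $J_u\not\subset J_v$.* Each $v$ occurs at most twice, and $w(u)=4w(v)$. The sum is at most $160\mu(q)$.
3. *The period $J_u$ is contained in $J_v$.* This includes all pairs in which $v$ has level $0$, and $u$ determines $v$. Pairs with $y\in J_u$ occur at most once per level and contribute at most $\frac43\mu(q)$. For any other pair, (T2) shows that the rectangle $\{b_v+1,\dots,b_u\}\times J_u$ has mass at least
$$w(u)-1-2w(v)\ge w(u)/4.$$
This rectangle lies in $R_v\cap[q]$, and different pairs give disjoint rectangles. These pairs contribute at most $4\mu(q)$.

It follows from (11) that $\operatorname{rank}\hat H_q\le C\mu(q)$. □

## 5. Conclusions

The numerical ranks revealed by the Schur algorithm can be attained together along a staircase, but not on all leading submatrices. If the ranks may grow by an integer factor $t$, the worst-case loss in accuracy lies between a constant times $\kappa^{1/t}$ and $C\kappa^{C/t}\log^{9/2}(2+td)$.

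We have not determined the constant in the exponent, and our upper bound is uninformative for small $t$. In particular, we do not know whether $t=2$ permits an exponent of $\kappa$ below $1$ independently of the dimensions. It also remains open whether the logarithmic factor can be removed, and whether a comparable approximant can be computed at the cost of a QR factorization.

## A. Appendix: Proof of proposition 3.3

Put $\tau_1=\gamma\varepsilon$ and $\tau_2=3\gamma\tau_1$. For $j\ge0$, define the diagrams

$$A_j=\{p:d_{\tau_1}(H_p)\le2^j-1\},\qquad B_j=\{p:d_{\tau_2}(H_p)\le2^{j+1}-2\}.$$

Then $A_j\subset B_j$. Since $d_{\tau_1}(H_q)\le r(q)$, we have $[q]\subset A_j$ whenever $2^j>r(q)$. We first show that a diagram with few corners fits between $A_j$ and $B_j$.

**LEMMA A.1.** *There is a diagram $D_j$ with $A_j\subset D_j\subset B_j$ and*

$$\sharp(D_j\cap[q])\le2+r(q)/2^j\qquad\text{for all }q.$$

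*Proof.* Let $\alpha(i)$ be the length of row $i$ of $A_j$. Start with $i_1=1$. As long as $i_a\le m$ and $\alpha(i_a)>0$, put $k_a=\alpha(i_a)$, and let $i_{a+1}$ be the first row for which $(i_{a+1},k_a)\notin B_j$. If there is no such row, put $i_{a+1}=m+1$. The diagram

$$D_j=\bigcup_a[(i_{a+1}-1,k_a)]$$

lies between $A_j$ and $B_j$.

Fix $q=(x,y)$. After intersection with $[q]$, the corners with $i_{a+1}>x$ are nested, and so are those with $k_a>y$. It therefore suffices to show that the number $N$ of positions $p_a=(i_{a+1},k_a)$ in $[q]$ is at most $r(q)/2^j$.

Lemma 2.2 gives a matrix $M$ with $\|H-M\|\le\tau_1$ and $\operatorname{rank}M_p\le2^j-1$ for $p\in A_j$. For $p_a\in[q]$, the matrix $M_{p_a}$ has at least $2^{j+1}-1$ singular values above $\tau_2-\tau_1\ge2\gamma\tau_1$. Its first $\alpha(i_{a+1})$ columns have rank at most $2^j-1$.

We can thus choose $2^j$ orthonormal vectors in the span of the corresponding left singular vectors that are orthogonal to these columns. Let them form $Y_a$, and let $Z_a$ consist of the $2^j$ leading right singular vectors of $Y_a^*M_{p_a}$. After padding with zeros,

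$$|\det Y_a^*M_qZ_a|\ge(2\gamma\tau_1)^{2^j},\qquad Y_a^*M_qZ_b=0\quad(b>a),$$

where the second relation holds because $k_b\le\alpha(i_{a+1})$.

Collect these blocks into matrices $Y,Z$, each with $s=2^jN$ unit columns. Then $Y^*M_qZ$ is block triangular. The exterior products of the columns of $Y$ and of $Z$ have norm at most $1$ by Hadamard's inequality, so

$$(2\gamma\tau_1)^s\le|\det Y^*M_qZ|\le\prod_{l=1}^s\sigma_l(M_q)\le(2\tau_1)^se^{\lambda(q)}.$$

The last step uses $\sigma_l(M_q)\le\sigma_l(H_q)+\tau_1\le2\tau_1\max\{1,\sigma_l(H_q)/\varepsilon\}$. Hence $s\le r(q)$. □

*Proof of proposition 3.3.* Put $E_j=\bigcap_{i\ge j}D_i$ and $E_{-1}=\emptyset$. These diagrams increase with $j$ and satisfy $A_j\subset E_j\subset B_j$.

For a position $q$, let $l(q)$ be the least integer $l\ge0$ with $2^l>r(q)$. Then $[q]\subset E_{l(q)}$ and $l(q)\le2\ell$. Each row length of an intersection of diagrams is a row length of one of them. For $j<l(q)$, lemma A.1 therefore gives

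$$\sharp(E_j\cap[q])\le\sum_{j\le i<l(q)}\frac{3r(q)}{2^i}\le\frac{6r(q)}{2^j}.\tag{12}$$

The final bound also holds for $j=l(q)\ge1$, when the left side equals $1$.

By lemma 2.2, there are matrices $X^j$ with $\|H-X^j\|\le\tau_2$ and $\operatorname{rank}X^j_p\le2^{j+1}-2$ for $p\in B_j$. Define

$$H'=\sum_{j=0}^{l(m,n)}\big(X^j|_{E_j}-X^j|_{E_{j-1}}\big).$$

The term $j=0$ vanishes, and the terms $j>l(q)$ vanish on $[q]$. By lemma 2.3 and (12),

$$\operatorname{rank}H'_q\le\sum_{j=1}^{l(q)}2^{j+1}\Big(\frac{6r(q)}{2^j}+\frac{6r(q)}{2^{j-1}}\Big)=36\,l(q)\,r(q)\le72\,\ell\,r(q).$$

The matrix $H-H'$ is given by the same sum as $H'$, with $H-X^j$ in place of $X^j$. There are at most $2\ell+1$ terms. By (12) with $q=(m,n)$, each diagram has at most $1+6r(m,n)$ corners. Lemma 2.3 then gives $\|H-H'\|\le C\ell^2\tau_2$, and $\tau_2=3\gamma^2\varepsilon$. □
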